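# Infinitely many non-intersecting Brownian bridges in the flat-to-flat geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely many vicious Brownian bridges $x_1<x_2<\cdots$ on a fixed time interval $[0,T]$, the $j$-th of which starts and ends at $j-1$. For finitely many walkers, the end points and the non-intersection rule determine the law. We show that in this half-infinite geometry they do not, and we find all laws with these end points and the Brownian Gibbs property. Apart from the limit of the finite system, the extremal laws form a family indexed by a time $\tau\in[0,T]$ and a strength $\kappa>0$. For $0<\tau<T$ the walkers are pinched: the $n$-th one descends to $T\log n+O(1)$ at time $\tau$, although no obstacle is present. These laws are the limits of $N$ walkers forced to pass below the height $T\log(N/\kappa)$ at time $\tau$. The cases $\tau=0,T$ are time inversions of known processes arising from Brownian motion on $GL_N(\mathbb C)$.

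## I. Introduction

A Brownian bridge is specified by its two end points. The same is true of a finite family of bridges conditioned not to meet, the vicious walkers of de Gennes and Fisher [2]. Grela, Majumdar and Schehr [1] studied $N$ such bridges with equally spaced initial and final points. They derived an effective Langevin equation and the large $N$ density, and related the one-time law to the Stieltjes–Wigert and Muttalib–Borodin ensembles. We use units in which the spacing and the variance per unit time equal one, so that

$$x_j(0)=x_j(T)=j-1 .\tag{1}$$

In the notation of [1], $T=Nt_f$. Throughout this paper $T$ is fixed.

Does this geometry still define a unique process when $j$ runs over all positive integers? Non-intersection then has probability zero and must be imposed locally, through the Brownian Gibbs property [3]. We call a law on sequences of continuous curves obeying (1) a **state** if the following holds for every $n$. Given $\mathcal F_n=\sigma(x_j:j>n)$, the first $n$ curves are independent Brownian bridges conditioned on $x_1<\dots<x_n<x_{n+1}$.

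A state is extremal exactly when it is trivial on $\bigcap_n\mathcal F_n$. Every state is a unique mixture of extremal states, and distinct extremal states are mutually singular [4]. The problem is therefore to list the extremal states.

The obvious one is the limit $P_*$ of the $N$-walker system. To find others, we squeeze the walkers at a single instant. For $0<\tau<T$, let $P^N_{\tau,L}$ be the law of $N$ flat-to-flat vicious bridges conditioned on $x_N(\tau)\le L$. For $\tau\in\{0,T\}$, define it by replacing the end points $j-1$ at time $\tau$ with $\min(j-1,L)$. Convergence of laws means weak convergence of any finite number of curves in the uniform norm.

**Theorem 1.** *Fix $\tau\in[0,T]$. If $Ne^{-L_N/T}\to\kappa\in[0,\infty)$, then $P^N_{\tau,L_N}$ converges to a state $P_{\tau,\kappa}$, and $P_{\tau,0}=P_*$. If $0<\tau<T$ and $Ne^{-L_N/T}\to\infty$, then $x_1(\tau)\to-\infty$ in probability.*

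Thus a stack of thickness $N$ can be squeezed down to height $T\log N$ before its lowest walker is affected. To describe the limits, put $p=\tau/T$ and

$$\Lambda_\tau(t)=\begin{cases}1-t/\tau,&t<\tau,\\ 0,&t=\tau,\\ (t-\tau)/(T-\tau),&t>\tau,\end{cases}\qquad c_\tau=\frac{\sin\pi p}{\pi\,p^p(1-p)^{1-p}} .\tag{2}$$

**Theorem 2.** *The extremal states are exactly $P_*$ and the $P_{\tau,\kappa}$ with $\tau\in[0,T]$, $\kappa>0$. They are all distinct. Under $P_*$, $x_n(t)/n\to1$ almost surely. Under $P_{\tau,\kappa}$ with $\kappa>0$, almost surely*

$$x_n(t)/n\to\Lambda_\tau(t)\qquad(0<t<T).\tag{3}$$

*If moreover $0<\tau<T$, then almost surely*

$$x_n(\tau)=T\log\frac{n}{c_\tau\kappa}+o(1).\tag{4}$$

In particular, an infinite stack can sustain a pinch by itself at any interior time, but never at two different times.

The closest earlier work concerns Brownian motion on $GL_N(\mathbb C)$. Ahn [5] constructed the edge limit of its singular values from the identity. Assiotis and Mirsajjadi [6] did so from general initial data, and showed that the limit depends on one parameter besides the initial positions. Mirsajjadi [7] computed its correlation kernel. After time inversion their processes give our states with $\tau\in\{0,T\}$, so those states are not new, and we use the convergence theorem of [6] as an input. The law of $P_*$ at time $T/2$ is Forrester's Stieltjes–Wigert edge process [8]. Other Gibbsian line ensembles have been characterised in [9–11], through the law or the growth of their outermost curve. To our knowledge the states with an interior pinch, the threshold $T\log N$ for an interior obstacle, and the completeness of the list are new. Theorem 2 makes no growth assumption.

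Section II collects comparison estimates and treats $\tau\in\{0,T\}$. Section III analyses the positions at the time of the obstacle and proves Theorem 1. Section IV proves Theorem 2. Section V discusses related models, and Section VI concludes. Two computations are placed in the appendices.

## II. Comparison estimates and the effective Langevin equation

### A. Comparison with watermelons

We use the monotone coupling of Corwin and Hammond [3, Lemmas 2.6 and 2.7]: finitely many vicious bridges between a floor and a ceiling are stochastically increasing in their end points, their floor and their ceiling. Coinciding end points and point obstacles are covered by taking limits. In a state, any block of consecutive curves on a subinterval is such a family, given everything else. Our use of repeated comparisons is in the spirit of [3, 10].

A watermelon of $k$ bridges pinned at $0$ at both ends of $I=[t_1,t_2]$ is the spectrum of a Hermitian Brownian bridge $X$. Let $w>0$ be affine on $I$ and put $r=w(t_1)w(t_2)/|I|$. If $r\ge21k$, then

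$$\mathbb P\big(\|X(t)\|\ge w(t)\text{ for some }t\in I\big)\le2\cdot81^k e^{-r/2}\le e^{-r/4}.\tag{5}$$

Indeed, $\|X\|\le2\max|\langle Xe,e\rangle|$, where $e$ runs over a $\frac14$-net of the unit sphere with at most $81^k$ points. Each $\langle Xe,e\rangle$ is a Brownian bridge, which reaches $w/2$ with probability $e^{-r/2}$.

**Lemma 1.** *Let $f$ and $w>0$ be affine on $I$, let $m<N$, and suppose $r\ge21(N-m)$. In a state, or in a finite system of vicious bridges, the following event has probability at most $2e^{-r/4}$:*

- *$x_{N+1}\ge f$ on $I$,*
- *$x_{m+1}\ge f$ at both ends of $I$, and*
- *$x_{m+1}<f-2w$ somewhere in $I$.*

*The same holds with up and down exchanged.*

*Proof.* Condition on everything except the curves $m+1,\dots,N$ inside $I$. Remove their floor, lower their ceiling to $f$, and lower their end points to $f-w$. The result is a watermelon centred on $f-w$ and conditioned to stay below $f$. By (5), it goes below $f-2w$ with probability at most $e^{-r/4}/(1-e^{-r/4})$. ∎

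In the other direction, for all $H$ and all $D>0$,

$$\mathbb P\Big(x_{N+1}\le H\text{ at two times at least }D\text{ apart, and }\min x_1>H-\tfrac12\sqrt{ND}\Big)\le Ce^{-cN}.\tag{6}$$

To see this, let $t_1,t_2$ be the first and last times at which $x_{N+1}\le H$. They are $\mathcal F_N$-measurable. Between them, the first $N$ curves are dominated by a watermelon pinned at $H$. At the midpoint its lowest curve lies below $H-\frac12\sqrt{N(t_2-t_1)}$, except with exponentially small probability, by the semicircle law and Gaussian concentration [12].

Finally, suppose a continuous ceiling $g$ lies strictly above the end points of a bridge. The bridge has probability zero of touching $g$ without crossing it, as one sees by splitting off its first Fourier mode. Hence, for distinct end points, the law of vicious bridges below $g$ and its normalisation depend continuously on $g$. It follows that **every limit of laws $P^N_{\tau,L_N}$ that obeys (1) is a state**.

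### B. Walkers with a flat initial configuration

By a *free system* on $[0,t]$ we mean $n$ vicious bridges with no ceiling, going from $0,1,\dots,n-1$ to $b_1\le\dots\le b_n$. For $0<t'\le t$ put

$$\theta=1/t'-1/t,\qquad Y_j(\theta)=e^{-x_j(t')/t'}.$$

As functions of $\theta$, the ratios $x_j(t')/t'$ are Brownian motions with drifts $j-1$, conditioned never to meet. The Doob transform is by a Vandermonde determinant of exponentials, and Itô's formula gives

$$dY_j=Y_j\,dB_j+\tfrac12Y_j\,d\theta+\sum_{k\ne j}\frac{Y_jY_k}{Y_j-Y_k}\,d\theta .\tag{7}$$

This is the effective Langevin equation of [1], read backwards in time and in reciprocal exponential variables.

Let $\Upsilon$ be the set of pairs $(y,\sigma)$ with $y_1\ge y_2\ge\dots\ge0$ and $\sum y_j\le\sigma<\infty$, with the product topology. We use the following result [6, Theorem 1.4].

> There is a Feller diffusion on $\Upsilon$ with this property. If the initial data $(Y(0),\sum_jY_j(0))$ of (7), padded with zeros, converge in $\Upsilon$ as $n\to\infty$, then $(Y,\sum_jY_j)$ converges in law, locally uniformly in $\theta\ge0$, to the diffusion started from the limit.

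Take an infinite nondecreasing real sequence $b$, put $y_j=e^{-b_j/t}$, and let $\sigma\ge\sum y_j$ be finite. We write $Q_{t,b,\sigma}$ for the resulting law of the curves $x_j$, and $Q_{t,b}$ when $\sigma=\sum y_j$. Each curve $x_j$ is finite, being dominated by the top curve of a free system of $j$ walkers. By the Feller property, the finite-dimensional distributions at times in $(0,t)$ are continuous in $(t,b,\sigma)$.

The interaction cancels when (7) is summed over $j$. So $e^{-\theta/2}\sum Y_j$ is a positive martingale, and its quadratic variation grows at a rate at most its square. Deleting the first $j-1$ curves lowers the others, and after subtraction of $(j-1)(1-t'/t)$ these form a free system again. Doob's inequality then shows that, with probability at least $1-\varepsilon$,

$$x_j(t')\ge\Big(j-\frac32\Big)\Big(1-\frac{t'}t\Big)-t'\log\frac{\sigma_j}{\varepsilon}\quad\text{for all }t'\le t,\qquad\sigma_j=\sigma-\sum_{k<j}y_k .\tag{8}$$

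This holds for free systems and hence for their limits. The same comparison gives $\mathbb EY_j\le e^{-(j-3/2)\theta}\sigma$, which lets us pass to the limit in $S(t')=\sum_je^{-x_j(t')/t'}$. Under $Q_{t,b,\sigma}$ we obtain, for $0<t'<t$,

$$\mathbb E\,S(t')=e^{\theta/2}\sigma,\qquad\mathbb E\,S(t')^2\le e^{2\theta}\sigma^2 .\tag{9}$$

The convergence to $Q_{t,b,\sigma}$ is uniform up to $t'=0$. An upper bound on $x_j$ near $0$ comes from the system of $j$ walkers. For a lower bound, (8) gives $\eta,K>0$ such that, with high probability, $x_{j+1}\ge j-\frac34$ on $[0,\eta]$ and $x_j(\eta)\ge-K$. On this event $x_j$ dominates a single bridge from $j-1$ to $-K$ conditioned to stay below $j-\frac34$.

This proves Theorem 1 for $\tau=T$, and by time reversal for $\tau=0$. Indeed, with $\sigma_*=(1-e^{-1/T})^{-1}$,

$$\sum_{j\le N}e^{-\min(j-1,L_N)/T}\to\sigma_*+\kappa .$$

Thus $P_{T,\kappa}=Q_{T,b,\sigma_*+\kappa}$ with $b_j=j-1$, and $P_*=P_{T,0}$.

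### C. A criterion for the absence of a pinch

**Lemma 2.** *Let $P$ be a state and let $0<t\le T$. Suppose that almost surely $S(t)<\infty$ and there is a rational $\delta\in(0,1)$ such that, for infinitely many $N$,*

$$x_{N+1}\ge\delta N\ \text{ on }[0,t],\qquad x_{m+1}(t)\ge\delta m\ \text{ for }\ \delta N/2\le m\le N.\tag{10}$$

*Then, given the curves on $[t,T]$, their law on $[0,t]$ is $Q_{t,x(t)}$. In particular, if $t=T$ then $P=P_*$.*

*Proof.* Write $\langle a\to a'\rangle$ for the affine function on $[0,t]$ with end values $a,a'$. Fix $\delta$ and put $\varepsilon=\min(\frac14,\frac{\delta}{1000t})$. Let $m=\lfloor\delta N\rfloor$ and $n=\lceil(1-\varepsilon)m\rceil$.

We apply Lemma 1 twice. The failure probabilities are summable in $N$, so the conclusions hold almost surely for all large $N$ satisfying (10).

First take the curves $m+1,\dots,N$, with $f=\langle m\to\delta m\rangle$ and $w=N^{2/3}$. This gives $x_{m+1}\ge\langle n\to\delta n\rangle$. Next take the curves $n+1,\dots,m$, with $f=\langle n\to\delta n\rangle$ and $w=\langle\frac14\to\frac{\delta n}4\rangle$. Here $r=\delta n/(16t)\ge21(m-n)$, and we obtain

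$$x_{n+1}\ge g_n:=\langle n-\tfrac12\to\tfrac{\delta n}2\rangle .$$

So this bound holds for infinitely many $n$.

Now consider a free system of $n$ walkers whose final points are at most $\sqrt n$. We claim that it stays below $g_n$ with probability tending to one, uniformly in those points. Put $n'=\lceil(1-\varepsilon)n\rceil$. By monotonicity and (5), its curve $n'$ stays below $f=\langle n-1\to\frac{\delta n}4\rangle$ with high probability. The claim follows from the reflected Lemma 1 for the curves $n'+1,\dots,n$, with this $f$ and $w=\langle\frac14\to\frac{\delta n}8\rangle$.

Let $\mu_n$ be the conditional law of $x_1,\dots,x_n$ on $[0,t]$, given $\mathcal F_n$ and the curves on $[t,T]$. It is dominated by the free system ending at the points $x_j(t)$. When $x_{n+1}\ge g_n$, it dominates the free system ending at $\min(x_j(t),\sqrt n)$ and conditioned to stay below $g_n$. Both bounds converge to $Q_{t,x(t)}$, by the claim and because $ne^{-\sqrt n/t}\to0$.

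Let $F$ be a bounded, continuous, increasing function of finitely many curves. The backward martingale $\mu_n(F)$ converges almost surely, and along a subsequence it tends to $Q_{t,x(t)}(F)$. Taking the conditional expectation given the curves on $[t,T]$ proves the lemma. ∎

## III. The positions at the time of the obstacle

### A. The one-time gas

Fix $0<\tau<T$. In this section we abbreviate $x_j(\tau)$ to $x_j$, and put

$$\alpha=1/\tau,\qquad\beta=1/(T-\tau),\qquad\gamma=\min(\alpha,\beta)\in(1/T,2/T].$$

By the Karlin–McGregor formula, as in [1], the law $G_{N,L}$ of these positions under $P^N_{\tau,L}$ has density proportional to

$$\psi_N(x)=\prod_ie^{-(\alpha+\beta)x_i^2/2}\prod_{i<j}(e^{\alpha x_j}-e^{\alpha x_i})(e^{\beta x_j}-e^{\beta x_i})\tag{11}$$

on $x_1<\dots<x_N\le L$. Define

$$v(u)=\log|1-e^{\alpha u}|+\log|1-e^{\beta u}|,\qquad\Phi(z)=\sum_jv(z-x_j).\tag{12}$$

A *DLR law* (after Dobrushin, Lanford and Ruelle) is a law on infinite increasing sequences with $\sum e^{-\gamma x_j}<\infty$ and the following property. For each $n$, given $(x_j)_{j>n}$, the first $n$ points have density proportional to

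$$\psi_n(x_1,\dots,x_n)\prod_{i\le n<j}e^{v(x_i-x_j)},\qquad x_1<\dots<x_n<x_{n+1}.\tag{13}$$

Since $v$ is concave on each half-line, (11) and (13) are log-concave and log-supermodular. The Brascamp–Lieb inequality [13] gives $\operatorname{Var}x_1\le(\alpha+\beta)^{-1}\le T/4$ under $G_{N,L}$. The Holley and FKG inequalities [14] give three comparisons:

- The law (13) increases with the points $(x_j)_{j>n}$.
- $G_{N,L}$ increases with $L$.
- $G_{N,L+\varepsilon}$, shifted by $-\varepsilon$, is dominated by $G_{N,L}$. Its relative density is proportional to the decreasing function $e^{-(\alpha+\beta)\varepsilon\sum x_j}$.

Thus raising $L$ by $\varepsilon$ moves the gas up by between $0$ and $\varepsilon$, in the stochastic order.

### B. The counting function via the Laplace transform

Set $x_N=\infty$ for an infinite configuration. Let $\mathcal C$ be the smallest constant such that

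$$\big\|\Phi\,\mathbf 1_{(-\infty,x_N)}\big\|_{L^3(z,z+1)}\le\mathcal C\times\begin{cases}1+z^2,&z\ge0,\\ e^{\gamma z},&z\le0.\end{cases}\tag{14}$$

**Lemma 3.** *Under a DLR law, $\mathcal C<\infty$ almost surely. For each $K$, the variables $x_1$, $\sum e^{-\gamma x_j}$ and $\mathcal C$ are tight over all $G_{N,L}$ with $N\ge2$, $\mathbb Ex_1\ge-K$, and $\tau$ in a fixed compact subset of $(0,T)$.*

The proof is in Appendix A. So the potential $\Phi$ grows only polynomially, even when the number of particles grows exponentially. This forces the growth rate. When $\mathcal C<\infty$, define

$$A=-\frac{\sin^2\pi p}{\pi^2T}\int_{-\infty}^{x_N}\Phi(z)e^{-z/T}dz .\tag{15}$$

**Lemma 4.** *Let $(x_j)$ be an infinite nondecreasing sequence with $\sum e^{-\gamma x_j}<\infty$. Suppose that, for some $d_1,d_2\ge0$, the function $\Phi(z)-d_1e^{\alpha z}-d_2e^{\beta z}$ obeys a bound of the form (14). Then $d_1=d_2=0$, and*

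$$e^{-z/T}\,\#\{j:x_j\le z\}\to A\qquad(z\to\infty).$$

*If $A=0$, then $\liminf x_n/n>0$.*

*Proof.* We have $\int_z^{z+1}|v(u-x_j)|\,du\le Ce^{\gamma(z-x_j)}$, and for fixed $j$ the integral is $o(e^{\gamma z})$. By dominated convergence, $\int_z^{z+1}|\Phi|=o(e^{\gamma z})$. Hence $d_1=d_2=0$.

Write $\hat f(s)=\int f(z)e^{-sz}dz$ and $\zeta(s)=\sum_je^{-sx_j}$. By (14), $\hat\Phi$ is analytic for $0<\operatorname{Re}s<\gamma$. In this strip the Mellin transform of $\log|1-y|$ gives

$$\hat v(s)=\frac\pi s\big(\cot\pi s\tau+\cot\pi s(T-\tau)\big)=\frac{\pi\sin\pi sT}{s\,\sin\pi s\tau\,\sin\pi s(T-\tau)} .\tag{16}$$

We first show that $\zeta$ converges for $s>1/T$. The function $v_1(u)=v(u+1)-e^\gamma v(u)$ is $O(e^{\gamma'u})$ at $-\infty$, for some $\gamma'>\gamma$. So is $\Phi_1(z)=\Phi(z+1)-e^\gamma\Phi(z)$. Both transforms are therefore analytic for $0<\operatorname{Re}s<\gamma'$. By Fubini's theorem, $\hat\Phi_1=\zeta\hat v_1$ wherever $\zeta$ converges absolutely in this strip.

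The function $\hat v_1=(e^s-e^\gamma)\hat v$ has no zero on $(1/T,\gamma]$, since $\hat v$ has none on $(1/T,\gamma)$ and has a simple pole at $\gamma$. By Landau's theorem [15], a Dirichlet series with positive terms is singular at its abscissa of convergence. That abscissa is thus at most $1/T$.

It follows that $\zeta=\hat\Phi/\hat v$ for $1/T<\operatorname{Re}s<\gamma$. The right side is meromorphic for $0<\operatorname{Re}s<\gamma$. Its only possible pole is at $1/T$, with residue $A/T$. If $A\ne0$, the Wiener–Ikehara theorem [15] gives the stated limit.

If $A=0$, Landau's theorem shows that $\zeta$ converges for all $s>0$. As $s\downarrow0$ we have $\hat\Phi(s)=O(s^{-3})$ and $\hat v(s)\sim(\alpha+\beta)s^{-2}$. Hence $\#\{j:x_j\le z\}\le e\,\zeta(1/z)=O(z)$. ∎

For a finite configuration, the same integral measures the number of particles. Appendix B proves the deterministic sum rule

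$$\big|c_\tau Ne^{-x_N/T}-A\big|\le C\,\mathcal C\,(1+|x_N|^3)\,e^{-x_N/T},\tag{17}$$

with $C$ locally uniform in $\tau$. Since $x_1\le x_N\le L$, Lemma 3 and (17) give

$$\mathbb Ex_1\ge-K\ \text{ under }G_{N,L}\quad\Longrightarrow\quad L\ge T\log N-C_K,\tag{18}$$

again locally uniformly in $\tau$. Together with the variance bound, this proves the last statement of Theorem 1.

### C. The large $N$ limit

Given a DLR law $G$, define a law $P[G]$ on curves as follows. Sample $x(\tau)$ from $G$. Then attach independently $Q_{\tau,x(\tau)}$ on the left and the time reversal of $Q_{T-\tau,x(\tau)}$ on the right.

*Step 1: subsequential limits.* Suppose that $\mathbb Ex_1$ is bounded below and $Ne^{-L_N/T}\to\kappa$.

Translating all points by $\varepsilon$, when this keeps them below $L$, multiplies (11) by at least $\exp\big((\alpha+\beta)\varepsilon N(\frac{N-1}2-L)\big)$. By monotonicity in $L$, it follows that $x_N\ge\min(L_N,\sqrt N)-o(1)$ in probability. Therefore $Ne^{-x_N/T}\to\kappa$ in probability.

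Each $x_j$ is tight, since it lies above $x_1$ and is dominated by the top of $j$ unconstrained walkers. By Lemma 3 and Skorokhod's theorem, we may pass to a subsequence along which the following converge almost surely: all $x_j$, the constant $\mathcal C$, $Ne^{-x_N/T}$, and the sums $\sum e^{-\alpha x_j}$ and $\sum e^{-\beta x_j}$.

Let $d_1,d_2\ge0$ be the amounts by which the limits of the two sums exceed the sums over the limiting points. As $u\to-\infty$ we have $v(u)=-e^{\alpha u}-e^{\beta u}+O(e^{2\gamma u})$. So the potentials converge in $L^1_{\rm loc}$ to $\Phi-d_1e^{\alpha z}-d_2e^{\beta z}$, which inherits (14). Lemma 4 gives $d_1=d_2=0$.

The conditional densities (13) therefore converge, and the limit $G$ is a DLR law. By (14) and (17), it has $A=c_\tau\kappa$ almost surely. Given the positions at time $\tau$, the two sides are independent free systems. By Section II, $P^N_{\tau,L_N}$ converges along the subsequence to $P[G]$, which is a state.

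*Step 2: if $P[G]$ is a state and $A=0$ almost surely, then $P[G]=P_*$.* By Lemma 4 the points grow at least linearly, so $\sigma_j$ in (8) decays exponentially. Apply (8) on both sides of $\tau$ with $\varepsilon=j^{-2}$. The Borel–Cantelli lemma gives $\liminf_j\min_tx_j(t)/j>0$, and Lemma 2 applies with $t=T$.

*Step 3: location of the threshold.* By the variance bound, the mean of $x_1$ under $G_{N,\infty}$ converges to its mean $a_*$ under $P_*$. Fix $a<a_*$. By continuity, for large $N$ there is $L'_N$ at which the mean equals $a$.

The sequence $Ne^{-L'_N/T}$ is bounded, by (18). It cannot accumulate at $0$, since Steps 1 and 2 would then give $a=a_*$. Thus $L'_N=T\log N+O(1)$. The comparisons of Section III.A now show that $\mathbb Ex_1$ is bounded below whenever $L-T\log N$ is bounded below. So Step 1 applies for every finite $\kappa$, and the case $\kappa=0$ of Theorem 1 follows from Step 2.

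*Step 4: uniqueness of the limit.* Choose a subsequence along which $G_{N,T\log(N/\kappa)}$ converges for all rational $\kappa>0$. By the comparisons in $L$, it converges for all $\kappa>0$, to DLR laws $G_\kappa$ that depend continuously on $\kappa$.

Let $G$ be any DLR law with $A=c_\tau\kappa>0$ almost surely. By Lemma 4, its points obey (4). If $\kappa'>\kappa$, an independent sample $x'$ of $G_{\kappa'}$ therefore satisfies $x'_j<x_j$ for all large $j$. Condition on the points of index greater than $n$, use the monotonicity of (13), and let $n\to\infty$. This shows that $G$ dominates $G_{\kappa'}$.

Likewise $G$ is dominated by $G_{\kappa'}$ for $\kappa'<\kappa$. By continuity $G=G_\kappa$. Hence **$G_\kappa$ is the only DLR law with $A=c_\tau\kappa$ almost surely**. This completes the proof of Theorem 1, with $P_{\tau,\kappa}=P[G_\kappa]$, and proves (4). ∎

## IV. Classification of the extremal states

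### A. There is at most one pinch

**Lemma 5.** *There is an absolute constant $c\in(0,1)$ with the following property. In any state and for each $k$, almost surely for all large $m$, the set $\{t:x_{m+1}(t)<4^{-k}m\}$ lies in an interval of length $(1-c)^kT$.*

*Proof.* Put $\eta=10^{-5}$ and $c=\eta/4$. We show by induction on $k$ that, for large $m$, we have $x_{m+1}\ge H:=4^{-k}m$ outside an open interval $I$ of length $\ell=(1-c)^kT$, taken from a fixed finite family. For $k=0$ take $I=(0,T)$.

Let $N=\lceil33H^2/\ell\rceil$. For large $m$ we have $N>m$ and $\min x_1>-H$. By (6) and Borel–Cantelli, the set where $x_{N+1}\le H$ has diameter less than $\ell/2$. It therefore misses the first or the last quarter of $\bar I$, say the first.

Apply Lemma 1 on the initial piece of $\bar I$ of length $\eta\ell$, with $f$ going from $H$ to $-H$ and $w=H/8$. Here $r=H^2/(64\eta\ell)\ge21N$, and the failure probabilities are summable in $m$. On the first quarter of this piece we obtain $x_{m+1}\ge H/2-H/4=H/4$. Removing that quarter from $I$ completes the induction. ∎

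Now let $P$ be an extremal state. We first bound its curves from below. Choose $K$ with $P(\min x_1\ge-K)>\frac12$. By backward martingale convergence, almost surely the same inequality holds conditionally on $\mathcal F_n$ for all large $n$.

Replacing the ceiling $x_{n+1}$ by a point obstacle at time $t$ and height $x_{n+1}(t)$ raises the first $n$ curves. So the variance bound and (18) apply to this obstacle. For every compact $J\subset(0,T)$, almost surely for large $n$,

$$x_n(t)\ge T\log n-C_J\qquad(t\in J).\tag{19}$$

In particular, $S(t)$ and its mirror image $\sum_je^{-x_j(t)/(T-t)}$ are finite and continuous on $(0,T)$.

Let $e_n=\min_tx_{n+1}(t)/n$, and let $t_n$ be the first time at which the minimum is attained. The variables $\limsup e_n$ and $\tau:=\limsup t_n$ are tail measurable, hence constant. If $\limsup e_n>0$, Lemma 2 with $t=T$ gives $P=P_*$. Assume from now on that $P\ne P_*$, so that $e_n\to0$.

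Fix $0<t<\tau$. Choose $k$ with $(1-c)^kT<(\tau-t)/2$, and put $\delta=4^{-k}$. For infinitely many $N$ we have $t_N>(t+\tau)/2$ and $e_N<\delta^2/2$. For these $N$ and $\delta N/2\le m\le N$, the set $\{x_{m+1}<\delta m\}$ contains $t_N$. By Lemma 5 it misses $[0,t]$ once $N$ is large, so (10) holds.

By Lemma 2, **for each $0<t<\tau$, the law on $[0,t]$ given the future is $Q_{t,x(t)}$**. The mirror statement holds for each $\tau<t<T$.

### B. Identification of the state

*A pinch at an end point.* Suppose $\tau=T$; the case $\tau=0$ is symmetric. By (9) and the Paley–Zygmund inequality, for $T/2<t<T$,

$$P\big(S(T/2)\ge S(t)/2\,\big|\,x(t)\big)\ge\tfrac14e^{-2/T}.$$

So $S(t)$ is tight as $t\uparrow T$. Along a subsequence, $(x(t),S(t))$ converges in law to the flat configuration together with a random $\sigma\ge\sigma_*$. By continuity of $Q$, the state $P$ is a mixture of the $P_{T,\kappa}$. Being extremal, it is one of them.

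*A pinch in the interior.* Suppose $0<\tau<T$. Let $t\to\tau$ from each side, using (19) and the continuity of $Q$. This shows that, given $x(\tau)$, the two sides are independent, with laws $Q_{\tau,x(\tau)}$ and the reversal of $Q_{T-\tau,x(\tau)}$. It remains to prove that the law $G$ of $x(\tau)$ is a DLR law.

Fix $n$. Write $x(\tau)=(\xi,\omega)$, where $\xi$ consists of the first $n$ points, and let $g=x_{n+1}(\cdot)$. Let $Z_g^-(\xi)$ be the transition density of $n$ Brownian motions from the flat configuration at time $0$ to $\xi$ at time $\tau$, killed when they meet each other or $g$. Define $Z_g^+(\xi)$ in the same way on $[\tau,T]$.

Given $\mathcal F_n$, the density of $\xi$ is proportional to $Z^-_gZ^+_g$, which is positive on the chamber $\xi_1<\dots<\xi_n<g(\tau)$. Let $f$ be the density of $\xi$ given only $\omega$. Bayes' formula and the independence of the two sides give, for almost all $\omega$ and almost all $\xi,\xi'$ in the chamber,

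$$\frac{f(\xi')}{f(\xi)}=\mathbb E\Big[\frac{Z^-_g(\xi')}{Z^-_g(\xi)}\,\Big|\,\xi,\omega\Big]\;\mathbb E\Big[\frac{Z^+_g(\xi')}{Z^+_g(\xi)}\,\Big|\,\xi,\omega\Big].$$

Compute the first expectation instead in the free system ending at the first $N$ points of $(\xi,\omega)$. The result is exactly the ratio of the Karlin–McGregor determinants at $\xi'$ and $\xi$. The integrand is positive and continuous in $g$. By Fatou's lemma, the expectation under $Q_{\tau,x(\tau)}$ is at most the limit of these ratios.

The second expectation is bounded in the same way. Multiplying the two bounds shows that $f(\xi')/f(\xi)$ is at most the corresponding ratio of the densities (13). Exchanging $\xi$ and $\xi'$ gives equality. So $G$ is a DLR law and $P=P[G]$.

By Lemmas 3 and 4, $A$ is tail measurable and hence constant. It is nonzero by Step 2 of Section III.C. By Step 4, $P=P_{\tau,\kappa}$ with $\kappa=A/c_\tau$. Every extremal state is therefore on the list of Theorem 2.

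### C. Extremality and the shape of the curves

Equation (8) with $\varepsilon=n^{-2}$ gives, almost surely under $P_{\tau,\kappa}$ and uniformly in $t$,

$$x_n(t)\ge n\Lambda_\tau(t)-O(\log n).\tag{20}$$

Under $P_*$ it gives $x_n(t)\ge n-O(\log n)$, while (5) gives $x_n(t)\le n+n^{2/3}$ for large $n$.

Let $\kappa>0$, and decompose $P_{\tau,\kappa}$ into extremal states, all of which are on the list. If $0<\tau<T$, almost every component obeys (4). By the lower bounds above, the only listed state that does so is $P_{\tau,\kappa}$.

If $\tau=T$, almost every component obeys (20) with $\Lambda_T$. This excludes an interior pinch. A component of the form $P_{0,\kappa'}$ would also obey (20) with $\Lambda_0$. It would then have $\liminf e_n\ge\frac12$, and so equal $P_*=P_{T,0}$. All components are thus of the form $P_{T,\kappa'}$ with $\kappa'\ge0$.

By (9), under $P_{T,\kappa'}$ we have $S(t)\to\sigma_*+\kappa'$ almost surely along $t=T(1-2^{-k})$. Hence $\kappa'=\kappa$. The case $\tau=0$ is symmetric. So every listed state is extremal, and the same properties distinguish them from one another.

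Finally, under $P_{\tau,\kappa}$ with $\kappa>0$ we have $e_n\to0$, so (20) forces $t_n\to\tau$. Condition on $\mathcal F_n$ and compare the first $n$ curves with watermelons on $[0,t_n]$ and $[t_n,T]$. By (5), for large $n$ the curve $x_n$ lies at most $n^{2/3}$ above the broken line through $(0,n)$, $(t_n,ne_n)$ and $(T,n)$. Together with (20), this proves (3) and completes the proof of Theorem 2. ∎

## V. Pinched states and their relation to other models

In the variables $y_j=e^{x_j(\tau)/\tau}$, the density (11) is a Muttalib–Borodin ensemble with log-normal weight and parameter $\vartheta=\tau/(T-\tau)$, as observed in [1]. Under $P_*$, the number of points below $y$ grows like $\log y$. Under $P_{\tau,\kappa}$ with $0<\tau<T$ and $\kappa>0$, Eq. (4) says that it grows like $y^{\vartheta/(1+\vartheta)}$. This is the exponent of Borodin's hard edge process [16]. The same conditional laws (13) thus describe both the Stieltjes–Wigert type of edge and a continuum of processes with hard edge growth.

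At $\tau=T/2$, the convergence of (15) rests on the convergence of $\int^\infty z^2e^{-z/T}dz$. In the variable $y$ this reads $\int^\infty|\log w(y)|\,y^{-3/2}dy<\infty$, where $w$ is the log-normal weight. This is Krein's sufficient condition for indeterminacy of the Stieltjes moment problem [17]. So the integral behind Stieltjes' classical example of indeterminacy also enters our description of the pinched states.

For $\tau\in\{0,T\}$, the strength $\kappa$ is the excess $\sigma-\sum y_j$ of [6, 7], and it cannot be seen in the positions at time $\tau$. For an interior pinch, Lemma 4 excludes such an excess, and $\kappa$ can be read from the positions through (4).

## VI. Summary and outlook

We have classified the Brownian Gibbs states of the half-infinite flat-to-flat geometry at fixed $T$. Each extremal state other than $P_*$ has one pinching time and one strength. The proof combined comparisons with watermelons, which locate the pinch, with a Laplace transform of the one-time potential, whose kernel (16) vanishes at $1/T$ and fixes the logarithmic profile.

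Several questions remain open. We have no formula for the correlation functions of $P_{\tau,\kappa}$ when $0<\tau<T$ and $\kappa>0$. For walkers pinned at all integers, we expect an independent pinch at each end of the stack, but have not proved this. It would also be interesting to follow the threshold as $T$ grows with $N$, up to the regime $T\propto N$ of [1].

## Appendix A: Derivation of the bound (14)

This appendix proves Lemma 3. Estimating a Coulomb gas by moving one particle is a known device, see for example [18]. The concavity step is modelled on the interpolation arguments of Erdős and Turán [19].

Write $v(u)=(\alpha+\beta)u_+-V(|u|)$, where

$$V(u)=-\log(1-e^{-\alpha u})-\log(1-e^{-\beta u})$$

is positive and decreasing. Under $G_{N,L}$, integration by parts in $x_1$ gives

$$-(\alpha+\beta)\,\mathbb Ex_1=\mathbb E\sum_{j>1}|V'(x_j-x_1)|\ge\gamma\,\mathbb E\sum_{j>1}e^{-\gamma(x_j-x_1)} .$$

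With the variance bound, this proves the tightness of $x_1$ and $\sum e^{-\gamma x_j}$. It therefore suffices to prove that $\mathcal C$ is tight on each event

$$\Omega_K=\Big\{|x_1|\le K,\ \sum_je^{-\gamma x_j}\le K\Big\},$$

uniformly over finite gases and DLR laws. For the latter we put $L=\infty$. All constants below are locally uniform in $\tau$.

For a configuration $R$, put

$$W_R(z)=e^{-(\alpha+\beta)z^2/2}\prod_{x\in R}e^{v(z-x)}.$$

Let $R_k$ be the gas with $x_k$ removed, and write $W_k=W_{R_k}$. For every $F\ge0$,

$$\mathbb E\int_{x_1}^LW_1(z)F(x_1,z,R_1)\,dz=\mathbb E\sum_k\int_{-\infty}^{x_1}W_k(y)F(y,x_k,R_k)\,dy.\tag{A1}$$

For a finite gas, both sides integrate $F(y,z,R)$ against the same weight, which is $W_R(y)W_R(z)$ times a function of $R$, over the region where $y$ is the lowest point. For a DLR law, apply this to (13) and let $n\to\infty$ by monotone convergence.

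First take

$$F=\mathbf 1\Big\{|y|\le K,\ \sum_{x\in R}e^{-\gamma x}\le K\Big\}\frac{e^{-\gamma z}}{W_R(y)}.$$

The right side of (A1) is at most $2K(K+e^{\gamma K})$. On the left side, $W_1(x_1)\le1$.

Next take $F=\mathbf 1\{|y|\le K+2\}\,e^{-z}/W_R(z)$. The left side is at most $e^{K+2}$. On $\Omega_K$ we have $W_k(y)\ge c_K>0$ for all $k$ and all $y\in[x_1-2,x_1-1]$.

These two choices show that

$$\int_{x_1}^LW_1(z)e^{-\gamma z}dz\qquad\text{and}\qquad\sum_k\frac{e^{-x_k}}{W_k(x_k)}\tag{A2}$$

have bounded expectations on $\Omega_K$. We may thus assume that $\Omega_K$ holds and that both are at most a constant. The rest of the argument is deterministic.

*Below $x_1$.* Here $|\Phi(z)|=\sum_jV(x_j-z)$. By Minkowski's inequality, its $L^3$ norm on $(z,z+1)\cap(-\infty,x_1)$ is at most $C\sum_je^{\gamma(z-x_j)}\le CKe^{\gamma z}$.

*Upper bound above $x_1$.* We have

$$\Phi(z)=\tfrac12(\alpha+\beta)z^2+\log W_1(z)+v(z-x_1)\le C(1+z^2)+\log_+\big(W_1(z)e^{-\gamma z}\big).$$

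The last term is bounded in $L^3(x_1,L)$ by (A2), since $(\log_+y)^3\le6y$.

*Lower bound above $x_1$.* On $[x_k,x_{k+1}]$ consider the concave function

$$U(z)=\Phi(z)-\tfrac12(\alpha+\beta)z^2-v(z-x_k)-v(z-x_{k+1}).$$

By (A2),

$$U(x_k)\ge-C-x_k,\qquad U(x_{k+1})\ge-C-x_{k+1}-(\alpha+\beta)(x_{k+1}-x_k).$$

Hence $U(z)\ge-C-z-(\alpha+\beta)(z-x_k)$ on the whole interval. It follows that

$$\Phi(z)\ge-C-z-2V(d(z)),$$

where $d(z)$ is the distance from $z$ to the nearest particle.

We have $V(d)\le C+2\log_+(1/d)$, and at most $Ke^{\gamma(z+2)}$ particles lie below $z+2$. For $\varepsilon\le1$, the subset of $(z,z+1)$ where $d<\varepsilon$ therefore has measure at most $2K\varepsilon e^{\gamma(z+2)}$. So $\|V(d)\|_{L^3(z,z+1)}\le C(1+|z|)$, and (14) follows. ∎

## Appendix B: Derivation of Eq. (17)

We construct a test function by Wiener–Hopf factorisation. Put $\tau'=T-\tau$ and

$$\chi(s)=\frac{\Gamma(1+s\tau)\,\Gamma(1+s\tau')}{\Gamma(1+sT)}\Big(\frac{T^T}{\tau^\tau\,\tau'^{\,\tau'}}\Big)^s .$$

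The reflection formula turns (16) into

$$\hat v(s)=(\alpha+\beta)\,s^{-2}\chi(s)\chi(-s).$$

By Stirling's formula, $\chi(s)=c_0\sqrt s\,(1+O(1/s))$ as $|s|\to\infty$ in any right half-plane, with $c_0=\sqrt{2\pi\tau\tau'/T}$.

Define

$$\hat h(s)=\frac{s}{(s-1/T)\chi(s)},\qquad\rho=\frac1{T\chi(1/T)} .$$

Subtract from $\hat h$ the terms $\rho\big((s-1/T)^{-1}-(s+1)^{-1}\big)$ and $c_0^{-1}(s+1)^{-1/2}$. The remainder is analytic for $\operatorname{Re}s\ge0$ and is $O(|s|^{-3/2})$ there. So $\hat h$ is the Laplace transform of a function $h$ on $(0,\infty)$ with

$$h(u)=\rho\,e^{u/T}+O(1+u^{-1/2}),\tag{B1}$$

locally uniformly in $\tau$.

The convolution $h*v$ is continuous. For $1/T<\operatorname{Re}s<\gamma$, its two-sided Laplace transform is

$$\hat h(s)\hat v(s)=\frac{(\alpha+\beta)\,\chi(-s)}{s\,(s-1/T)} .$$

Since $\chi(-1/T)=0$, the only pole in $\operatorname{Re}s<\gamma$ is at $0$. The transform is $O(|s|^{-3/2})$ in that half-plane. Closing the inversion contour to the left gives

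$$(h*v)(q)=-(\alpha+\beta)T\qquad\text{for all }q\ge0 .$$

Summing over $q=x_N-x_j$ gives the exact identity

$$\int_0^\infty h(u)\,\Phi(x_N-u)\,du=-N(\alpha+\beta)T.\tag{B2}$$

By (14) and Hölder's inequality, the error term in (B1) contributes at most $C\,\mathcal C(1+|x_N|^3)$ to (B2). The main term contributes $\rho\,e^{x_N/T}\int_{-\infty}^{x_N}\Phi(z)e^{-z/T}dz$. Substituting

$$\alpha+\beta=\frac1{Tp(1-p)},\qquad\chi(1/T)=\frac{\pi p(1-p)}{p^p(1-p)^{1-p}\sin\pi p}$$

gives (17). ∎
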